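\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bA}{\bar{A}}
\newcommand{\bB}{\bar{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\huge Structural Controllability with Size-Independent Control Energy for Interconnected Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural controllability of an interconnected system can be verified efficiently, and in a distributed manner, but it gives no bound on the control energy. We ask when a sparsity pattern, with its given actuators, admits time-invariant weights of bounded norm whose energy on a unit time horizon stays bounded as the network grows. Two conditions are clearly necessary: structural controllability, and a bounded distance from the inputs to every state. For subsystems of bounded size on a class of bounded-degree networks, we prove that these conditions are always sufficient if and only if the class does not contain arbitrarily deep binary trees with edges of bounded length. In particular, they are sufficient on networks of subexponential growth, such as lattices of any fixed dimension. The weights come from a polynomial-time algorithm that applies to every structurally controllable pattern. With $N$ variables, bounded degree and bounded distance from the inputs, it gives energy $N^{O(\log\log N)}$, and this order of the exponent is optimal in the worst case. Finally, on classes without deep trees the couplings need not be designed. If they are bounded, and every state is reached by a short path of weights bounded away from zero, then an arbitrarily small change of the diagonal of the dynamics matrix gives size-independent energy.
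\end{abstract}

\section{Introduction}

Power grids, traffic networks and robot formations are built from many small subsystems spread over a large area. Their parameters are uncertain and no subsystem knows the whole model, so their controllability is often assessed from the sparsity pattern alone. Carvalho, Pequito, Aguiar, Kar and Johansson~\cite{carvalho} showed that the subsystems can do this themselves, by exchanging messages with their neighbors. They noted that the outcome is only a necessary condition for the controllability of the actual plant, and they closed by asking how structural properties relate to non-structural ones and to performance.

For large systems the question is pressing. A controllable network may need an input energy that grows exponentially with its size, and then it cannot be controlled in practice. A designer who keeps adding subsystems needs a bound that does not depend on their number. The effect of an actuator decays quickly with distance, so such a bound requires an actuator near every state. It is far from clear that this is enough. A structural certificate may consist of paths and cycles that run across the whole network, the subsystems need not be controllable in isolation, and an actuator that corrects one of them disturbs the others.

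We show that it is enough on geographically distributed networks, and we identify the geometric feature that makes it fail elsewhere.

\vspace{0.2cm}
\noindent\textbf{Related Work: }
The graph criterion for structural controllability is due to Lin~\cite{lin} and to Shields and Pearson~\cite{shields}. Sun and Motter~\cite{sun} and Pasqualetti, Zampieri and Bullo~\cite{pasqualetti} showed that controllable networks can have nearly singular Gramians. Duan, Nishikawa and Motter~\cite{duan} proved that moderate energy requires every node to be close to a driver, and they approximate the smallest Gramian eigenvalue by local computations. The closest converse that we know is that of Enyioha, Rahimian, Pappas and Jadbabaie~\cite{enyioha}, who obtain size-independent bounds for paths and rings with well-spread leaders. Size-independent stabilizability is a standing hypothesis in the analysis of distributed regulators on graphs of subexponential growth by Shin et al.~\cite{shin}, who give sufficient conditions for it. Wang, Matni and Doyle~\cite{wang} introduced local feasibility tests for a given numerical model, and the local identities in Section~\ref{sec:fixed} are of that kind.

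Several of our tools are borrowed. Scaling a matrix by the dual variables of a matching problem is a known pivoting technique~\cite{olschowka}. The link between doubling and binary trees with bounded edges comes from the theory of supramenability~\cite{kellerhals}. Lemma~\ref{lem:local} combines a Dulmage--Mendelsohn type decomposition~\cite{murota} with a growth argument like that of the Garden of Eden theorem~\cite{eden}.

\vspace{0.2cm}
\noindent\textbf{Main Contributions: }
Throughout, the horizon is one, the norm of the weights is bounded, and no actuator is added or moved.

\noindent$(i)$ We give a polynomial-time algorithm that assigns weights to any structurally controllable pattern. The resulting energy is bounded in terms of the subsystem size, a bottleneck number, and the depth of the binary trees in the network, with no other dependence on the number of subsystems (Theorem~\ref{thm:upper}). Both the bottleneck number and the depth are needed (Theorem~\ref{thm:lower}).

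\noindent$(ii)$ We determine exactly the classes of bounded-degree networks on which, for subsystems of bounded size, size-independent energy is equivalent to structural controllability together with bounded distance from the inputs (Theorem~\ref{thm:main}).

\noindent$(iii)$ On these classes we also treat couplings that are known exactly and cannot be changed. If every state is reached by a short path of weights bounded away from zero, then a small diagonal perturbation gives size-independent energy (Theorem~\ref{thm:detune}).

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects definitions and general tools. The main results are proved in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Statement}\label{sec:problem}

Consider the system
\[
\dot x(t)=Ax(t)+Bu(t),
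\]
with a set $X$ of $n$ states and a set $U$ of inputs. States and inputs together are the $N$ \emph{variables}. A pattern $(\bA,\bB)$ defines the \emph{system digraph}, with an edge $w\to v$ whenever the entry of $[\bA\ \bB]$ in row $v$ and column $w$ is nonzero. A \emph{realization} is a real pair $(A,B)$ that vanishes wherever the pattern does. The pattern is \emph{structurally controllable} if it has a controllable realization.

The subsystems are the nodes of a finite undirected graph $G$. A pattern, or a numerical system, is \emph{on $G$ with width $b$} if each variable belongs to a node, each node holds at most $b$ variables, and each edge of the system digraph joins variables at equal or adjacent nodes. This includes the model of~\cite{carvalho}, where $B$ is block diagonal.

\begin{definition}
The \emph{energy} of $(A,B)$ is
\[
\cE(A,B)=\lambda_{\min}\Big(\int_0^1 e^{At}BB^\top e^{A^\top t}\,dt\Big)^{-1}\in(0,\infty].
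\]
The \emph{least energy} $\cE^*(\bA,\bB)$ of a pattern is the infimum of $\cE(A,B)$ over its realizations with spectral norm $\|[A\ B]\|\le3$.
\hfill$\diamond$
\end{definition}

Thus $\cE$ is the input energy needed to reach the worst unit state from the origin in unit time. Some bound on the norm is necessary, and the value $3$ is chosen for convenience.

\subsubsection*{Problem}
Given a family of patterns of bounded width on growing networks, decide from the graphs whether $\cE^*$ is bounded on the family and, if so, find weights with bounded energy.\hfill$\circ$

\section{Preliminaries and Terminology}\label{sec:prelim}

Constants in $O(\cdot)$ are absolute unless stated otherwise. We repeatedly use that a matrix with entries of modulus at most $a$, and with at most $s$ nonzero entries in each row and column, has norm at most $sa$.

\subsection{Structural Systems}

For $S\subseteq X$, let $\partial S$ be the set of variables outside $S$ that have an edge into $S$. The \emph{bottleneck number} of a pattern is
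\[
k=\max_{\emptyset\ne S\subseteq X}\big\lceil |S|/|\partial S|\big\rceil .
\]
It is finite exactly when every state is reachable from an input. It is then the least integer with $k|S\cup\partial S|\ge(k+1)|S|$ for all $S$. This is a Hall condition, so $k$ can be computed by maximum flow.

The \emph{input distance} $L$ is the largest distance in the system digraph from $U$ to a state. Suppose that all in-degrees and out-degrees are at most $\Delta\ge2$, and that every state of $S$ is within $L$ edges of $U$. On a shortest path from $U$ to a state of $S$, the last vertex outside $S$ lies in $\partial S$. Hence
\begin{equation}\label{eq:kL}
|S|\le\Delta^{L+1}|\partial S| .
\end{equation}

\begin{theorem}[\cite{lin,shields}]\label{thm:lin}
A pattern is structurally controllable if and only if every state is reachable from an input and there is an injective map $M:X\to X\cup U$ such that $M(v)\to v$ is an edge for every $v\in X$.
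\hfill$\diamond$
\end{theorem}

The edges $M(v)\to v$ form vertex-disjoint cycles and \emph{stems}, that is, paths that start at an input. Together they cover $X$.

\subsection{Branching Depth}

\begin{definition}
For an integer $D\ge1$, the \emph{branching depth} $H_D(G)$ is the largest $H$ such that the complete binary tree of depth $H$ maps injectively into the nodes of $G$, with adjacent vertices sent to nodes at distance at most $D$. A class $\cG$ of graphs has \emph{bounded branching} if $\sup_{G\in\cG}H_D(G)<\infty$ for every $D$.
\hfill$\diamond$
\end{definition}

Such a tree places at least $2^H$ nodes in a ball of radius $DH$. So $H_D(G)\le\log_2 r$ on $r$ nodes. Also, a class has bounded branching if it has \emph{subexponential growth}, meaning that its balls of radius $R$ have $e^{o(R)}$ nodes, uniformly over the class. An example is given by subsystems at mutual distance at least one in $\R^d$ that interact over a bounded range.

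The next lemma is a finite form of a standard doubling argument~\cite{kellerhals}.

\begin{lemma}\label{lem:tree}
Let $h$ map the nodes of $G$ to $[-\infty,\infty]$. Call $j$ a \emph{successor} of $i$ if $\dist(i,j)\le D$ and $h(j)\ge h(i)-1$. If every set $F$ of nodes with $h\ge1$ has at least $3|F|$ successors in total, then $h<H_D(G)+1$ everywhere.
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Put $H=H_D(G)$ and suppose that $h(o)\ge H+1$. Every such $F$ has at least $2|F|$ successors other than $o$. By Hall's theorem, each node with $h\ge1$ can be given two successors as children, so that no node is used twice and $o$ is not used. The descendants of $o$ up to generation $H$ have $h\ge1$, so generation $H+1$ exists. They are all distinct, because each node has at most one parent and $o$ has none. This is a tree of depth $H+1$, a contradiction.
\end{IEEEproof}

\subsection{Estimates for the Energy}

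Let $\sigma_T$ be the minimum of $\|y[B\ AB\ \cdots\ A^{T-1}B]\|$ over unit row vectors $y$, with $\sigma_0=0$. It is nondecreasing in $T$.

\begin{lemma}\label{lem:gram}
Let $\|[A\ B]\|\le3$.
\begin{enumerate}
\item[$(a)$] $\cE^{-1/2}\le2\sigma_T+61\cdot3^T/T!$ for every $T$.
\item[$(b)$] If $\sigma_T\ge e^{-T}$, then $\ln\cE\le O(T\ln 2T)$.\hfill$\diamond$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The number $\cE^{-1/2}$ is the minimum over unit $y$ of the $L^2[0,1]$ norm of $f(s)=\sum_t yA^tB\,s^t/t!$. The terms with $t\ge T$ contribute at most $3e^3\,3^T/T!$. The Cauchy--Schwarz inequality for the other terms gives $(a)$.

In $(b)$, some coefficient of $f$ of order below $T$ has norm at least $e^{-T}/T!\ge(eT)^{-T}$. By the Legendre expansion, the coefficients of a polynomial of degree below $T'$ are at most $C_0^{T'}$ times its $L^2[0,1]$ norm, with $C_0$ absolute. For $T'\ge T$ this gives
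\[
\|f\|\ge C_0^{-T'}(eT)^{-T}-61\cdot3^{T'}/T'! .
\]
If $T'$ is a large enough absolute multiple of $T$, the second term is at most half of the first.
\end{IEEEproof}

Write $P(\lambda)=[\lambda I-A,\ -B]$. The following quantitative Popov--Belevitch--Hautus (PBH) test lets us use a different right inverse of $P$ in each range of $|\lambda|$.

\begin{lemma}\label{lem:glue}
Let $\|[A\ B]\|\le3$, $0<\omega\le1/5$ and $K\ge2$. Suppose that $P$ has a holomorphic right inverse of norm at most $K$ on the closed disc $|\lambda|\le1/2$, and one on each closed annulus $e^{-\omega}\rho\le|\lambda|\le e^{\omega}\rho$ with $1/4\le\rho\le3$. Then $\sigma_T\ge e^{-T}$ for some $T=O(\omega^{-2}\ln K)$.
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Put $g=\lceil2\omega^{-1}\ln(16K)\rceil$ and $\rho_j=\frac14e^{(j-1)\omega/2}$. Let $J=O(1/\omega)$ be the first index with $\rho_J>3$. For a unit row vector $y$, set
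\[
y_t=yA^t,\qquad a_j=\|y_{jg}\|,\qquad \eta=2g\,4^gK\max_{s<Jg}\|y_sB\| .
\]
It suffices to prove that $\eta>\frac12 4^{-Jg}$, since then $\sigma_{Jg}\ge e^{-O(Jg)}$. Suppose otherwise. We show by induction that
\begin{equation}\label{eq:growth}
a_j\ge\rho_j^{\,g}\,a_{j-1},\qquad 1\le j\le J .
\end{equation}
Then all $a_j$ are positive, and the case $j=J$ contradicts $\|A\|\le3$.

Let $t_0\le t<t_1$, and let $R$ be one of the right inverses. Multiply $\sum_{t_0\le s<t_1}y_s\lambda^{t-s-1}$ by $PR=I$ and integrate over a circle. The sum telescopes, and
\[
y_t=\frac1{2\pi i}\oint\Big[\,y_{t_0}\lambda^{t-t_0}-y_{t_1}\lambda^{t-t_1},\ -\!\!\sum_{t_0\le s<t_1}\!\!y_sB\lambda^{t-s-1}\Big]R(\lambda)\,d\lambda .
\]
First take $t_0=t=0$, $t_1=g$ and the circle $|\lambda|=1/2$. The term in $y_0$ integrates to zero, so $1\le\frac12K2^ga_1+\eta$. As $K\le2^g$, we get $a_1\ge4^{-g}$, which is \eqref{eq:growth} for $j=1$.

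Next, assume \eqref{eq:growth} up to some $j<J$. Take $t=jg$, $t_0=t-g$, $t_1=t+g$ and the annulus with $\rho=\rho_j$. Integrate the term in $y_{t_0}$ over its inner circle, the term in $y_{t_1}$ over its outer circle, and the rest over $|\lambda|=\rho_j$. Since $4Ke^{-\omega g}\le\frac14e^{-\omega g/2}$,
\[
a_j\le4Ke^{-\omega g}\big(\rho_j^{\,g}a_{j-1}+\rho_j^{-g}a_{j+1}\big)+\eta
\le\tfrac14a_j+\tfrac14\rho_{j+1}^{-g}a_{j+1}+\eta .
\]
Moreover $a_j\ge4^{-jg}\ge2\eta$. Hence \eqref{eq:growth} holds for $j+1$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

We first construct weights for an arbitrary structurally controllable pattern (Algorithm~\ref{alg:weights} and Theorem~\ref{thm:upper}). We then prove lower bounds (Theorem~\ref{thm:lower}) and deduce the criterion for size-independent energy (Theorem~\ref{thm:main}). The section ends with systems whose couplings are fixed (Theorem~\ref{thm:detune}).

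\subsection{Choosing the Weights}

Fix a structurally controllable pattern on $G$ with width $b$ and bottleneck number $k$, and a map $M$ as in Theorem~\ref{thm:lin}. Put
\begin{equation}\label{eq:param}
q=4(k+1),\qquad m=\lceil q\ln(3bq)\rceil,\qquad H=H_{2qm}(G).
\end{equation}

The plan is as follows. The edges of $M$ get weights between $1$ and $2$ and all other edges get small weights, so $P(\lambda)$ is well conditioned near $\lambda=0$. When $|\lambda|$ is close to the weights of $M$, the cycles and the long stems resonate. To invert $P(\lambda)$ there, we leave out columns that cut them and use other columns instead. There may be too many short cycles to cut at once, so they are divided among $q$ radii. The difficulty is that one set of weights must serve all $q$ choices of columns.

Represent $P$ by a bipartite multigraph with rows $X$ and columns $X\cup U$. Row $v$ has two \emph{main edges}: one to column $v$, for the term $\lambda$, and one to column $M(v)$. They are parallel if $M(v)=v$. Every other edge $w\to v$ of the pattern with $w\ne v$ gives a \emph{side edge} between row $v$ and column $w$. The neighbors of a set $S$ of rows are then $S\cup\partial S$.

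Divide each stem or cycle of $M$ that has at least $q$ states into \emph{blocks} of between $q$ and $2q-1$ consecutive states. Call a cycle \emph{short} if it has fewer than $q$ states, and choose a representative state on it. The bipartite multigraph $\cJ$ consists of $q$ disjoint copies of the multigraph of $P$, whose rows are called \emph{ordinary}, and the following extra rows:
\begin{itemize}
\item for each block and each copy, a row adjacent to the columns of that block in that copy;
\item for each short cycle, a single row adjacent to the column of its representative in every copy.
\end{itemize}
A matching of $\cJ$ is \emph{complete} if it covers all rows. Its uncovered columns are \emph{free}. Its \emph{exchange digraph} has the columns as vertices. Each unmatched edge, between a row and a column $w$, gives an arc from $w$ to the column matched to that row. \emph{Executing} the arc moves the row from its matched edge to the unmatched one. Executing a simple cycle, or a simple path that starts at a free column, yields another complete matching.

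\begin{lemma}\label{lem:short}
The graph $\cJ$ has a complete matching. For every complete matching, each column is reached from a free column by fewer than $m(H+1)$ arcs.
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Let $F$ be a set of rows and $\Gamma(F)$ its set of neighbors. By the definition of $k$, applied in each copy, $F$ has at most $\frac{k}{k+1}|\Gamma(F)|=(1-4/q)|\Gamma(F)|$ ordinary rows. The extra rows have pairwise disjoint neighborhoods of size at least $q$, so $F$ has at most $|\Gamma(F)|/q$ of them. Therefore
\begin{equation}\label{eq:expand}
|\Gamma(F)|\ge(1+2/q)|F| ,
\end{equation}
and Hall's theorem gives a complete matching.

Fix any complete matching, and let $d(w)\in[0,\infty]$ be the distance from the free columns to $w$. If $Z$ is a set of matched columns, then adding to $Z$ the tails of all arcs into $Z$ gives the neighbor set of the rows matched to $Z$. By \eqref{eq:expand}, this multiplies $|Z|$ by at least $1+2/q$. If $d\ge m$ on $Z$, the step can be performed $m$ times, and it multiplies $|Z|$ by at least $(1+2/q)^m\ge3bq$ in total.

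Each column belongs to the node of its variable, and a node holds at most $bq$ columns. One step backward along an arc lowers $d$ by at most one and moves by at most $2q$ in $G$. Let $h(i)$ be the maximum of $d/m$ over the columns at node $i$, or $-\infty$ if there are none. Given a set of nodes with $h\ge1$, apply the $m$ steps to one maximizing column from each node. This verifies the hypothesis of Lemma~\ref{lem:tree} with $D=2qm$, so $h<H+1$.
\end{IEEEproof}

Given a complete matching and a side edge $e$ of $P$, let $u_e$ be the number of copies in which $e$ is matched, and put
\[
c_e=2q+1-2u_e\in[1,2q+1].
\]
Thus edges that are used often are cheap. For an arc, let $\chi$ be the change of the vector $u$ caused by executing it. For a walk, let $\chi$ be the sum over its arcs. Let $J_j$ be the set of the $n$ columns matched to the ordinary rows of copy $j$. An arc is \emph{inner to copy $j$} if it comes from an ordinary row of that copy and its tail is in $J_j$.

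\begin{lemma}\label{lem:potential}
One can compute in polynomial time a complete matching and functions $\psi_j:J_j\to[-(2q+3)m(H+1),\,0]$, for $j=1,\dots,q$, such that every arc $w\to w'$ inner to copy $j$ satisfies
\begin{equation}\label{eq:margin}
\langle c,\chi\rangle+\psi_j(w)-\psi_j(w')\ge\|\chi\|_1 .
\end{equation}
\hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
Consider the concave function $\Phi=\sum_e u_e(2q+1-u_e)$. It takes integer values in $[0,(2q+1)qn]$. Call a walk \emph{improving} if $\langle c,\chi\rangle<\|\chi\|_1$. Executing a simple cycle, or a simple path from a free column, changes $\Phi$ by
\[
\langle c,\chi\rangle-\|\chi\|_2^2\le\langle c,\chi\rangle-\|\chi\|_1 .
\]
So $\Phi$ decreases if that cycle or path is improving.

Start from any complete matching, and let $\ell<m(H+1)$ be the largest distance from the free columns. Give each inner arc the length $\langle c,\chi\rangle-\|\chi\|_1$. Within one copy, a side edge is either only added or only removed by arcs, so no cancellation occurs in $\chi$. Hence the length of an inner walk is also $\langle c,\chi\rangle-\|\chi\|_1$. Run the Bellman--Ford algorithm in each copy. If there is a simple cycle of negative length, it is improving, and we execute it and start again.

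Otherwise, let $\psi_j(w)\le0$ be the least length of a possibly empty inner walk ending at $w$. Then \eqref{eq:margin} holds. Suppose that $\psi_j(w)<-(2q+3)\ell$ for some $j$ and $w$. Precede a minimizing path by a path of at most $\ell$ arcs from a free column. The added path has $\langle c,\chi\rangle\le(2q+1)\ell$ and $\|\chi\|_1\le2\ell$, so the whole walk is improving. It decomposes into a simple path from the free column and simple cycles. By the triangle inequality, one of these is improving. We execute it and start again.

Each restart lowers $\Phi$, so there are at most $(2q+1)qn$ restarts. Since $k\le n$, the procedure takes polynomial time.
\end{IEEEproof}

\begin{algorithm}[ht]
\caption{Weights for a structurally controllable pattern.}\label{alg:weights}
\begin{algorithmic}[1]
\State Compute $k$, $M$ and $\cJ$, and set $\varepsilon=1/\big(8(q+2)30^{4q}\big)$.
\State Compute the complete matching of Lemma~\ref{lem:potential}.
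\State If the extra row of a short cycle is matched in copy $j$, give all edges of that cycle the weight $\gamma_j=1+j/q$.
\State Give all other edges of $M$ the weight $1$.
\State Give each side edge with $u_e\ge1$ the weight $\varepsilon^{c_e}$, and set all remaining entries to zero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let a structurally controllable pattern on $G$ have width $b$ and bottleneck number $k$, and let $H$ be as in \eqref{eq:param}. Algorithm~\ref{alg:weights} runs in polynomial time and returns a realization with $\|[A\ B]\|\le3$ such that
\[
\sigma_T\ge e^{-T}\quad\text{and}\quad\ln\cE(A,B)\le O(T\ln2T)
\]
for some $T=O\big(k^5\ln(2bk)\,(H+1)\big)$.
\hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
The running time follows from Lemma~\ref{lem:potential}. Each row and each column has at most $q$ side edges of nonzero weight, one per copy. The side entries therefore form a matrix of norm at most $q\varepsilon\le1/4$, and $\|[A\ B]\|\le3$. We verify the hypotheses of Lemma~\ref{lem:glue} with $\omega=1/(16q)$. Each right inverse will be the inverse of a square submatrix of $P$, padded with zeros.

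For $|\lambda|\le1/2$, the submatrix on the columns $M(X)$ has smallest singular value at least $1-\frac12-\frac14$. This settles the disc.

Now let $1/4\le\rho\le3$, and let $\gamma_j$ be nearest to $\rho$ among $\gamma_1,\dots,\gamma_q$. On the annulus around $\rho$,
\begin{equation}\label{eq:annulus}
1/5\le|\lambda|\le4\qquad\text{and}\qquad\big||\lambda|-\gamma_i\big|\ge1/(4q)\quad\text{for all }i\ne j .
\end{equation}
Take the submatrix of $P(\lambda)$ on the columns $J_j$, and put $c_e=0$ for main edges. Multiply column $w$ by $\varepsilon^{\psi_j(w)}$. If a row is matched in copy $j$ to $w'$ by the edge $e'$, multiply it by $\varepsilon^{-c_{e'}-\psi_j(w')}$.

After this scaling, a matched main edge keeps its value and a matched side edge has value $-1$. An unmatched edge corresponds to an inner arc. Let $g\ge0$ be the left side of \eqref{eq:margin} for that arc. If the edge is main, its value is multiplied by $\varepsilon^g$. If it is a side edge, its value becomes $-\varepsilon^g$ or stays zero. Call the arc \emph{main} if both the unmatched edge and the matched edge of its row are main. Every other inner arc has $\chi\ne0$, and so $g\ge1$.

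Write the scaled matrix as $Q+Q'$, where $Q$ holds the matched edges and the main arcs. Each row and column of $Q'$ has at most $q+2$ terms, each of modulus at most $4\varepsilon$. Hence $\|Q'\|\le\frac12 30^{-4q}$. We claim that $\|Q^{-1}\|\le30^{4q}$.

Row $v$ gives at most one main arc, either $v\to M(v)$ or $M(v)\to v$. A walk of main arcs thus moves along a stem or cycle of $M$ without turning back. Every block has a column outside $J_j$, namely the one matched to its extra row in copy $j$, so the walk cannot cover a block. Consequently it has fewer than $4q$ arcs, unless the main arcs run all the way around a short cycle.

Consider such a short cycle. All its columns are in $J_j$, so its extra row is matched in a copy $i\ne j$. Its rows are matched to its own columns, so it forms a separate diagonal block of $Q$. The exponents $g$ are nonnegative and sum to zero around the cycle, so they vanish. The block is therefore $\lambda I$ minus $\gamma_i$ times a permutation matrix. By \eqref{eq:annulus}, its inverse has norm at most $4q$.

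In the rest of $Q$, order the rows as their matched columns. That part then equals $\Lambda(I+Q_0)$, where $\Lambda$ is diagonal, $\|\Lambda^{-1}\|\le5$, and $Q_0^{4q}=0$. The entries of $Q_0$ have modulus at most $20$, with at most one in each row and two in each column, so $\|Q_0\|\le20\sqrt2<30$. Its inverse has norm at most $5\sum_{t<4q}30^t\le30^{4q}$, which proves the claim.

It follows that $\|(Q+Q')^{-1}\|\le2\cdot30^{4q}$. Undoing the scaling multiplies this bound by at most $\varepsilon^{-(2q+1)-(2q+3)m(H+1)}$. Since $\ln(1/\varepsilon)=O(q)$, Lemma~\ref{lem:glue} applies with $\ln K=O(q^2m(H+1))$. It gives $T=O(q^4m(H+1))$, and Lemma~\ref{lem:gram}$(b)$ bounds the energy.
\end{IEEEproof}

\begin{remark}
On matrices of norm at most $3$, the quantity $\sigma_T$ is Lipschitz with constant $e^{O(T)}$. The energy bound therefore survives all perturbations of norm $e^{-CT}$, for a suitable absolute constant $C$. In particular, the unused edges can be given nonzero weights.
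\hfill$\diamond$
\end{remark}

\subsection{The Criterion for Size-Independent Energy}

Neither $k$ nor the branching depth can be removed from Theorem~\ref{thm:upper}. Part $(a)$ below is the usual count of inputs against states, applied to a subset of the states.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[$(a)$] Every pattern with finite bottleneck number $k$ has $\ln\cE^*\ge2k\ln k-O(k)$.
\item[$(b)$] Let $H=H_D(G)\ge1$. There is a structurally controllable pattern on $G$, with block diagonal $\bB$, input distance at most $D$ and bottleneck number at most $2D$, such that $\ln\cE^*\ge2H\ln H-O(H)$. Its width is bounded in terms of $D$ and the maximum degree of $G$.\hfill$\diamond$
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
$(a)$ Choose $S$ with $|S|>(k-1)|\partial S|$. In the recursion $x_{t+1}=Ax_t+Bu_t$, the states of $S$ are driven by $|\partial S|$ external signals. The rows $S$ of $[B\ \cdots\ A^{T-1}B]$ thus have rank at most $T|\partial S|$. So $\sigma_{k-1}=0$ for every realization, and Lemma~\ref{lem:gram}$(a)$ applies.

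$(b)$ At each vertex $\alpha$ of the embedded tree, place two states $x_{\alpha,0},x_{\alpha,1}$ and an input $u_\alpha$ with an edge to each. At the root $o$, add a second input with an edge to $x_{o,0}$. If $\beta$ is child number $i\in\{0,1\}$ of $\alpha$, join $x_{\alpha,i}$ to $x_{\beta,0}$ by a directed path of exactly $D$ edges. Place its $D-1$ new states along a shortest path of $G$, repeating nodes if needed. A node holds variables only for tree vertices within distance $D$, which bounds the width.

The edges $u_\alpha\to x_{\alpha,1}$, the joining paths and the edge of the second input give a map $M$ as in Theorem~\ref{thm:lin}. The states are covered by disjoint out-trees rooted at the inputs $u_\alpha$, each with at most $2D$ states and depth at most $D$. Hence the pattern is structurally controllable and $L\le D$. Each out-tree that meets a set $S$ contains a vertex of $\partial S$, so $k\le2D$.

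There are $2^{H+1}$ inputs, and $2^{H+1}$ states at the leaves. All paths from an input at depth $t$ to these states have $1+D(H-t)$ edges. So each input contributes at most one nonzero column to the leaf rows of $[B\ AB\ \cdots]$, and the inputs at the root contribute only in $A^{DH}B$. Thus $\sigma_H\le\sigma_{DH}=0$ for every realization, and Lemma~\ref{lem:gram}$(a)$ applies again.
\end{IEEEproof}

We can now say exactly where the two obvious necessary conditions solve the problem of Section~\ref{sec:problem}.

\begin{theorem}\label{thm:main}
For a class $\cG$ of graphs of bounded degree, the following statements are equivalent.
\begin{enumerate}
\item[$(1)$] The class $\cG$ has bounded branching.
\item[$(2)$] For every family of patterns of bounded width on graphs in $\cG$, the least energy $\cE^*$ is bounded on the family if and only if all its patterns are structurally controllable and their input distances are bounded.
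\end{enumerate}
In particular, $(2)$ holds for every class of subexponential growth.
\hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
A finite $\cE^*$ implies structural controllability. A state at distance greater than $T$ from $U$ gives $\sigma_T=0$, so by Lemma~\ref{lem:gram}$(a)$ a bound on $\cE^*$ bounds the input distance. This holds on any class.

Assume $(1)$, and take a structurally controllable family of bounded width and bounded input distance. Its system digraphs have bounded degree, so $k$ is bounded by \eqref{eq:kL}. Then $q$, $m$ and $H$ in \eqref{eq:param} are bounded, and Theorem~\ref{thm:upper} bounds $\cE^*$.

If $(1)$ fails, then $H_D$ is unbounded on $\cG$ for some $D$, and the patterns of Theorem~\ref{thm:lower}$(b)$ violate $(2)$.
\end{IEEEproof}

\begin{remark}
The criterion is suited to distributed verification. Structural controllability is the property verified in~\cite{carvalho}. A given bound $L$ on the input distance is checked by propagating reachability for $L$ steps, which takes $L$ rounds of messages between neighbors.
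\hfill$\diamond$
\end{remark}

Without any assumption on the network, the bottleneck number still determines $\ln\cE^*$ up to a polynomial and logarithmic factors.

\begin{corollary}\label{cor:all}
Every structurally controllable pattern with $N$ variables satisfies
\[
2k\ln k-O(k)\le\ln\cE^*\le O(T\ln2T),\qquad T=\lceil k^5\ln(2k)\ln N\rceil .
\]
In particular, $\cE^*\le N^{O(\log\log N)}$ for bounded $k$, with a constant that depends on the bound. There are such patterns with $k\le2$, input distance one, bounded degree and $\cE^*\ge N^{\Omega(\log\log N)}$.
\hfill$\diamond$
\end{corollary}

\begin{IEEEproof}
Put each variable on its own node of a complete graph. Then $b=1$ and $H\le\log_2N$, and Theorems~\ref{thm:upper} and~\ref{thm:lower}$(a)$ give the bounds. For the last claim, apply Theorem~\ref{thm:lower}$(b)$ to a complete binary tree with $D=1$, where $N=\Theta(2^H)$.
\end{IEEEproof}

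\subsection{Systems with Fixed Couplings}\label{sec:fixed}

Algorithm~\ref{alg:weights} chooses all the weights. Under bounded branching, it is enough to make a small change in one parameter per state: either its damping or its time constant.

\begin{theorem}\label{thm:detune}
Let $\cG$ have bounded degree and bounded branching. Fix $b$, $L$ and $\delta,\epsilon\in(0,1/2]$. There is a constant $C$ with the following property. Let $(A,B)$ be a system of width $b$ on a graph in $\cG$, with $\|[A\ B]\|\le1$. Suppose that every state is reached from an input by a path of at most $L$ edges whose weights have modulus at least $\delta$.
\begin{enumerate}
\item[$(a)$] There is a real diagonal $\Theta$ with $\|\Theta\|\le\epsilon$ and $\cE(A+\Theta,B)\le C$.
\item[$(b)$] If also $\|y[A\ B]\|\ge\delta\|y\|$ for all $y$, there is a real diagonal $\Theta$ with $\|\Theta\|\le\epsilon$ and $\cE\big((I+\Theta)A,(I+\Theta)B\big)\le C$.\hfill$\diamond$
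\end{enumerate}
\end{theorem}

In either case write $(\tilde A,\tilde B)$ for the perturbed pair, $\theta$ for the diagonal of $\Theta$, and $\tilde P(\lambda)=[\lambda I-\tilde A,\ -\tilde B]$. The proof rests on a local identity.

\begin{lemma}\label{lem:local}
There are integers $R$ and $V$, depending only on $\cG$, $b$ and $L$, with the following properties. Every ball of radius $2R+2$ holds at most $V$ variables. Let $v$ be a state at a node $o$, in a system of width $b$ on $G\in\cG$. Suppose that every state within distance $R$ of $o$ is reached from an input by at most $L$ edges of nonzero weight. Then, for almost every $\theta$, there is a real polynomial vector $z(\lambda)$, supported within distance $R$ of $o$, with
\[
\tilde P(\lambda)z(\lambda)=\lambda^\nu e_v .
\]
Here $\nu=0$ for the perturbation in $(a)$, and $\nu=V$ for the perturbation in $(b)$.
\hfill$\diamond$
\end{lemma}

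\begin{IEEEproof}
Let $\Delta\ge2$ bound the degrees of the system digraphs of width $b$ on $\cG$. Choose $t$ with $(1+\Delta^{-L-2})^t\ge3b$. Put $D=2t$ and $R=D(1+\sup_{\cG}H_D)$, and choose $V$ as stated.

For a state $w$, define the linear functionals $\xi_w(z)=z_w$ and $\alpha_w(z)=([A\ B]z)_w$. For $Y\subseteq X$, let $\cZ(Y)$ be the space of vectors $z\in\R^{X\cup U}$, supported within distance $R$ of $o$, with $\xi_w(z)=\alpha_w(z)=0$ for all $w\in X\setminus Y$. Choose $Y$ to maximize $\dim\cZ(Y)-|Y|$, and to be minimal under inclusion among the maximizers.

First, we show that $v\in Y$. Let $F\subseteq X\setminus Y$ lie within distance $R-1$ of $o$, and let $F'$ consist of the states outside $Y$ within distance $2$ of $F$. Take $\partial F$ with respect to the nonzero entries. The space $\cZ(Y\cup F')$ contains $\cZ(Y)$ and all vectors supported on $F\cup\partial F$. The functionals $\xi_w,\alpha_w$ with $w\in F$ vanish on $\cZ(Y)$. On the vectors supported on $F\cup\partial F$ they have rank $|F|+\rank\,[A\ B]_{F,\partial F}$. The last matrix has no zero column and at most $\Delta$ nonzero entries per row. A basis of its rows must meet every column, so its rank is at least $|\partial F|/\Delta$. By the choice of $Y$ and \eqref{eq:kL},
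\[
|F'|\ge\dim\cZ(Y\cup F')-\dim\cZ(Y)\ge(1+\Delta^{-L-2})|F| .
\]
Let $h(i)=(R-\dist(o,i))/D$ if node $i$ holds a state outside $Y$, and $h(i)=-\infty$ otherwise. Given a set of nodes with $h\ge1$, choose one such state at each node and apply the last inequality $t$ times. This verifies the hypothesis of Lemma~\ref{lem:tree}. Hence $h(o)<R/D$, so all states at $o$ lie in $Y$.

Secondly, restrict all functionals to $\cZ(Y)$. By minimality, for each nonempty $S\subseteq Y$ the functionals $\xi_w,\alpha_w$ with $w\in S$ span a space of dimension at least $|S|+1$. Rado's theorem~\cite{rado} states that a finite family of subspaces has linearly independent representatives if any $s$ of them span dimension at least $s$. Apply it to the planes spanned by $\xi_w$ and $\alpha_w$, with the plane of one state $w_0\in Y$ taken twice. For indeterminates $d_w$, it follows that
\[
\xi_{w_0}\wedge\bigwedge_{w\in Y}(d_w\xi_w-\alpha_w)
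=\pm\,\xi_{w_0}\wedge\alpha_{w_0}\wedge\bigwedge_{w\in Y\setminus\{w_0\}}(d_w\xi_w-\alpha_w)\ne0 .
\]
Consider the minors of order $|Y|$ of the map $\cZ(Y)\to\R^Y$ with rows $d_w\xi_w-\alpha_w$. A common divisor of these minors divides the coordinates of the left side. The right side does not involve $d_{w_0}$, so neither does the divisor. As $w_0$ was arbitrary, the minors are coprime. Their common zero set $W\subseteq\C^Y$ thus has codimension at least two.

Finally, up to nonzero factors, the rows of $\tilde P(\lambda)$ are obtained by putting $d_w=\lambda-\theta_w$ in case $(a)$, and $d_w=\lambda/(1+\theta_w)$ in case $(b)$. The sets $\C\mathbf 1-W$ and $\C\cdot W$ lie in proper algebraic subsets of $\C^Y$. So for almost every real $\theta$, the minors become polynomials in $\lambda$ with no common root in case $(a)$, and no common nonzero root in case $(b)$. By minimality $Y$ lies within distance $R+1$ of $o$, so their degrees are at most $V$. Their greatest common divisor therefore divides $\lambda^\nu$. B\'ezout's identity and Cramer's rule give $z$, with coefficients in $\cZ(Y)$, that satisfies the required equation in the rows $Y$. The other rows vanish on $\cZ(Y)$.
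\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:detune}]
Put $\eta=(\delta/2)^\nu/(4V)$. A \emph{$K$-certificate} for a state $v$ is a polynomial vector $z$, supported within distance $R$ of $v$, of degree at most $K$ and with coefficients of modulus less than $K$, such that for every $t$ the coefficient of $\lambda^t$ in $\tilde Pz-\lambda^\nu e_v$ has entries of modulus less than $\eta6^{-t}$. Draw the $\theta_w$ independently and uniformly from $[-\epsilon,\epsilon]$. We claim that, for some $K$ independent of the system, each state has a $K$-certificate with probability greater than $1-1/(4V)$.

A ball of radius $R+L+1$, with its variables and a marked central state, has one of finitely many isomorphism types. For each type, take the closure of the set of arrays of entries of $[A\ B]$ that occur in it. This set is compact. At each of its points, the states within distance $R$ of the center still have paths from inputs with at most $L$ edges of modulus at least $\delta$. So Lemma~\ref{lem:local} applies, and the probability of a $K$-certificate tends to one as $K\to\infty$. Having a $K$-certificate is an open condition on the entries and $\theta$. By Fatou's lemma, its probability is lower semicontinuous in the entries. The sets on which it exceeds $1-1/(4V)$ thus form an increasing open cover, and compactness proves the claim.

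The event that $v$ has no $K$-certificate depends only on the $\theta_w$ within distance $R+1$ of $v$. It is mutually independent of all but at most $V$ of the other such events, and it has probability at most $1/(4V)$. Under these conditions, the Lov\'asz local lemma~\cite{lll} gives a $\theta$ for which none of the events occurs.

Take the certificates as the columns of a matrix $Z(\lambda)$. Then $\tilde PZ=\lambda^\nu I+\sum_tE_t\lambda^t$ with $\|E_t\|\le V\eta6^{-t}$. Let $Z_t^U$ consist of the input rows of the coefficient of $\lambda^t$ in $Z$, so that $\|Z_t^U\|\le VK$. Apply the map $\sum_tF_t\lambda^t\mapsto\sum_t\tilde A^tF_t$, which annihilates every product $(\lambda I-\tilde A)F(\lambda)$. This gives
\[
\tilde A^\nu=-\sum_{t\le K}\tilde A^t\tilde BZ_t^U-\sum_t\tilde A^tE_t .
\]
As $\|[\tilde A\ \tilde B]\|\le3$, every unit row vector $y$ satisfies
\[
\|y\tilde A^\nu\|\le VK\sum_{t\le K}\|y\tilde A^t\tilde B\|+\tfrac12(\delta/2)^\nu .
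\]
On the other hand, $(\delta/2)^\nu\le\|y\tilde A^\nu\|+\sum_{t<\nu}\|y\tilde A^t\tilde B\|$. This is trivial in case $(a)$. In case $(b)$ it follows by iterating $\frac\delta2\|y\|\le\|y\tilde A\|+\|y\tilde B\|$. Together, the two estimates bound $\sigma_{K+\nu+1}$ from below by a positive constant. Lemma~\ref{lem:gram}$(b)$, with a large enough constant $T$, completes the proof.
\end{IEEEproof}

\begin{remark}
The hypotheses on the weights hold, for suitable $L$ and $\delta$, in any family of bounded degree and bounded energy with $\|[A\ B]\|\le1$. Indeed, Lemma~\ref{lem:gram}$(a)$ bounds some $\sigma_T$ from below. Each row of $[B\ \cdots\ A^{T-1}B]$ is made of boundedly many products along paths, so one of these products is bounded away from zero. Moreover, that matrix is $[A\ B]$ times a matrix of bounded norm.
\hfill$\diamond$
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

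Consider first the similar systems of~\cite{carvalho}, with $\bA=(I\otimes\bA')\lor(\bar E\otimes\bar H)$ and $\bB=I\otimes\bB'$. Suppose that $(\bA'\lor\bar H,\bB')$ is structurally controllable and that the digraph of $\bar E$ is spanned by disjoint cycles. Keep only the links on those cycles. The resulting pattern is structurally controllable by~\cite[Theorem~3]{carvalho}. Each path in the digraph of $(\bA'\lor\bar H,\bB')$ lifts backward along a cycle, so the input distance is at most the number of states of one agent. Unions of cycles have linear growth. By Theorem~\ref{thm:main}, $\cE^*$ is therefore bounded by a constant that depends only on the size of an agent, for any number of agents and any such topology.

Next, let $A$ be a multiple of the Laplacian of a $d$-dimensional discrete torus whose side is divisible by four. Put a separate actuator on every site whose first coordinate $i_1$ is even. Half of the sites are actuated, yet the system is uncontrollable, because the eigenvector $\sin(\pi i_1/2)$ vanishes on all of them. By Theorem~\ref{thm:detune}$(a)$, a diagonal perturbation of any prescribed size $\epsilon>0$ brings the energy below a constant that does not depend on the side of the torus. The matrix stays symmetric, and the same holds for any actuator set within bounded distance of all sites.

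Finally, take the system of Theorem~\ref{thm:lower}$(b)$ on a binary tree, with $D=1$. It is structurally controllable, each subsystem has two states, and an input acts directly on every state. Nevertheless, for every choice of weights of bounded norm, its energy grows faster than any power of the number of subsystems.

\section{Conclusions and Further Research}\label{sec:conclusions}

For subsystems of bounded size on bounded-degree networks of bounded branching, structural controllability and a bounded input distance characterize the patterns that admit size-independent control energy. On every other class of bounded degree this criterion fails.

Three questions remain. Theorem~\ref{thm:main} classifies network classes, so it does not say which individual patterns on networks with deep trees have bounded energy. The two bounds of Corollary~\ref{cor:all} have exponents one and five in $k$, and we do not know the correct one. The constant in Theorem~\ref{thm:detune} comes from compactness, and an explicit value would be needed for design.

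\end{document}
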